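# Synergy Without Labeled Multimodal Data: Short Proofs of Hardness and Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When two modalities are never observed together with a label, their *synergy* can be bounded but not determined. Liang et al. (2024) derived lower and upper bounds in this setting. They also proved that the entropy minimization behind the best upper bound is NP-hard for every fixed number $|\mathcal Y|\ge4$ of labels, by a reduction from timetabling that runs to several pages. We give a proof with no gadgets: the hard instance is a *product of three distributions*, and its marginal constraints say that weighted items are split evenly among bins. The proof yields strong NP-hardness for every fixed $|\mathcal Y|\ge2$. We also reprove the three accompanying bounds, including a short derivation of the *disagreement* bound that uses no multimodal classifier.

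## 1 Introduction

Two modalities $X_1,X_2$ can jointly reveal information about a label $Y$ that neither reveals alone. A basic question in semi-supervised multimodal learning is how much of this synergy can be inferred from the pairwise marginals $p(x_1,y)$, $p(x_2,y)$ and $p(x_1,x_2)$.

Liang et al. (2024) answer with two lower bounds (their Theorems 1 and 2), a hardness theorem for the best upper bound (Theorem 3), and a relaxed upper bound (Theorem 4). Most of their proof effort goes into Theorem 3, which states that minimizing joint entropy subject to the three pairwise marginals is NP-hard.

Our main contribution is a short proof of that theorem. Let $X_1$ be an item drawn in proportion to its weight, let $X_2$ be one of $m$ bins drawn uniformly, and let $Y=1$ have probability $1/m$. Require the three variables to be pairwise independent. If $Y$ is a function of $(X_1,X_2)$, read $Y=1$ as "this item goes in this bin". Independence from $X_1$ then says that *each item goes in exactly one bin*, and independence from $X_2$ says that *all bins have equal weight*. Appendix A.1 gives the complete proof. We also prove the other three theorems, and we keep the original numbering.

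## 2 Related Work and Technical Background

### 2.1 Semi-supervised multimodal interactions

Let $p$ be a distribution on a finite set $\mathcal X_1\times\mathcal X_2\times\mathcal Y$. Information is measured in bits, and computational inputs are rational. We use three sets of joint distributions, each containing $p$:

- $\Delta_{p_{1,2}}$: those agreeing with $p$ on $(X_1,Y)$ and on $(X_2,Y)$.
- $\Delta_{p_{1,2,12}}$: those agreeing with $p$ on all three pairs.
- $\Delta_{p_{12,y}}$: those agreeing with $p$ on $(X_1,X_2)$ and on $Y$.

Interactions are measured by the partial information decomposition (Williams & Beer, 2010), in the form due to Bertschinger et al. (2014).

**Definition 1** (Multimodal interactions). With $q$ ranging over $\Delta_{p_{1,2}}$, redundancy, uniqueness and synergy are

$$R=\max_q\,[I_q(X_1;X_2)-I_q(X_1;X_2|Y)],$$

$$U_1=\min_q I_q(X_1;Y|X_2),\qquad U_2=\min_q I_q(X_2;Y|X_1),$$

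$$S=I_p(X_1,X_2;Y)-\min_q I_q(X_1,X_2;Y).$$

### 2.2 Entropy minimization and multi-view learning

The hardness of **min-entropy coupling** for two variables is due to Kovačević et al. (2015); see Wang (2026) for its approximability. Kovačević et al. turn the weights of a Subset Sum or 3-Partition instance into probabilities, and use zero conditional entropy to force a discrete choice. We borrow both ideas. Kocaoglu et al. (2017) use a related encoding for causal models. The two-variable theorem does not directly apply here, because our input already specifies the coupling of every pair.

For **three variables**, Liang et al. (2024) reduce from the restricted timetable problem of Even et al. (1976). We know of no other published proof of their theorem. One can be extracted from De Loera & Onn (2004), who encode 3-dimensional matching in three-layer integer tables. One marginal of their tables is $0/1$-valued, so a table amounts to a deterministic labeling with three labels. Section 4 compares both routes with ours. Our way of obtaining pairwise independence is the classical one-time pad (Shannon, 1949). Pairwise independent triples with functional dependencies also appear in hardness proofs for conditional independence implication (Makowski, 2024).

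In **multi-view learning**, the use of Pinsker's inequality to control disagreement by conditional mutual information comes from Sridharan & Kakade (2008). Liang et al. (2024) connected it to synergy.

## 3 Bounding Semi-supervised Multimodal Interactions

### 3.1 Lower bounds on synergy

**Lower bound using redundancy.** The first bound replaces the one unobservable term in a formula for $S$ by its smallest feasible value.

**Theorem 1** (Lower bound via redundancy).

$$R-I_p(X_1;X_2)+\min_{r\in\Delta_{p_{1,2,12}}}I_r(X_1;X_2|Y)\le S.$$

The proof is in Appendix A.2.

**Lower bound using uniqueness.** A unimodal classifier is any map $f$ from $\mathcal X_i$ to a set of predictions, such as the probability simplex over $\mathcal Y$. Its risk is $L(f)=\mathbb E\,\ell(f(X_i),Y)$ for a loss $\ell$. Let $f_i^*$ minimize the risk for modality $i$.

**Definition 2** (Modality disagreement). For a symmetric function $d\ge0$ on pairs of predictions, let $\alpha=\mathbb E_p\,d(f_1^*(X_1),f_2^*(X_2))$.

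**Assumption 1** (Inverse Lipschitz condition with exponent $\gamma\in\{1,2\}$). The loss takes values in $[0,1]$. For $i=1,2$ and every classifier $f$ on $\mathcal X_i$,

$$\mathbb E\,d(f(X_i),f_i^*(X_i))\le\big(L(f)-L(f_i^*)\big)^\gamma.$$

**Theorem 2** (Lower bound via uniqueness). *Under Assumption 1,*

$$\tfrac12\alpha^{2/\gamma}-\tfrac12(U_1+U_2)\le S.$$

*In particular, $\gamma=2$ gives $\alpha/2-\max(U_1,U_2)\le S$.*

Liang et al. obtain $c\alpha-\max(U_1,U_2)\le S$ with $c=1/(2c_d)$, where $c_d\ge1$ is the constant in a relaxed triangle inequality for $d$. Theorem 2 needs neither that inequality nor their condition on the optimal multimodal classifier.

The exponent needs a comment. Their assumption is printed with $\gamma=1$, but their proof uses $\gamma=2$ and, implicitly, a bounded loss. The case $\gamma=2$ is therefore the statement their argument addresses. Appendix A.3 proves both cases and shows that the bound linear in $\alpha$ is false for $\gamma=1$.

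### 3.2 Upper bounds on synergy

**The best upper bound.** On $\Delta_{p_{1,2,12}}$, the entropies $H(X_1,X_2)$ and $H(Y)$ are constant, and so is the minimum in the definition of $S$. Maximizing synergy over this set is therefore the same as minimizing joint entropy. This brings us to the main theorem.

**Theorem 3** (Hardness). *For every fixed $|\mathcal Y|=k\ge2$, it is strongly NP-hard to find*

$$r^*\in\operatorname*{arg\,min}_{r\in\Delta_{p_{1,2,12}}}H_r(X_1,X_2,Y).$$

*Deciding whether some $r\in\Delta_{p_{1,2,12}}$ has $H_r(Y|X_1,X_2)=0$ is strongly NP-complete. Both statements hold even when $p$ is a product distribution with full support.*

This contains the theorem of Liang et al., which assumes $k\ge4$, and its NP-completeness corollary. The proof is in Appendix A.1.

*Remark on weights.* The timetabling reduction makes $p(x_1,x_2)$ uniform on its support. With two labels, a deterministic labeling would then be a bipartite subgraph with prescribed degrees, which a flow algorithm finds. That approach must get its hardness from additional labels and from the shape of the support. Unequal item weights make both unnecessary.

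**A relaxed upper bound.** Dropping constraints leaves a two-variable coupling problem.

**Theorem 4** (Upper bound).

$$S\le H_p(X_1,X_2)+H_p(Y)-\min_{r\in\Delta_{p_{12,y}}}H_r(X_1,X_2,Y)-R-U_1-U_2.$$

The proof is in Appendix A.2.

## 4 Comparison of Reductions

Table 1 lists what each route to Theorem 3 has to construct and check. The only complexity result our proof cites is the textbook hardness of 3-Partition.

| | Liang et al. (2024) | Via De Loera & Onn (2004) | This paper |
|---|---|---|---|
| Source problem | Restricted timetabling | 3-dimensional matching | 3-Partition |
| Intermediate problem | Timetabling with hourly quotas | Three-layer integer tables | None |
| Auxiliary structure | Three holding rooms and a null label | A table with nine blocks | None |
| Input marginals | Defined by cases | Defined by blocks | Products |
| Verification | Case analysis in both directions | Block by block | Two equations and a one-time pad |
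| Labels needed | 4 | 3 | 2 |

*Table 1: Three routes to the hardness theorem.*

## 5 Conclusion

Bounding synergy exactly from pairwise marginals is hard already for binary labels and pairwise independent variables, because these constraints express balanced partitioning. We note two **limitations**:

1. The new arguments are those for Theorems 2 and 3. Theorems 1 and 4 already had immediate proofs, which we include for completeness. We do not revisit the applications to model performance.
2. Theorem 3 concerns exact optimization. It does not rule out approximation within a constant additive error.

# Appendix

## A Detailed proofs

### A.1 Proof of NP-hardness (Theorem 3)

We reduce from 3-Partition (Garey & Johnson, 1979, problem SP15):

> Given $n=3m$ positive integers $w_1,\dots,w_n$ with sum $W$, it is NP-complete to decide whether they can be split into $m$ bins of weight $W/m$ each. This holds even when $W$ is bounded by a polynomial in $n$.

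The usual promise $W/(4m)<w_i<W/(2m)$ forces three items per bin, and we will not use it. Instances with $m<k$ have boundedly many items and can be solved directly, so assume $m\ge k$.

*Proof.* **The instance.** Let $\mathcal X_1=[n]$, $\mathcal X_2=\mathbb Z_m=\{0,\dots,m-1\}$ and $\mathcal Y=[k]$. Define $\varphi:\mathbb Z_m\to[k]$ by $\varphi(t)=\min(t+1,k)$. Under $p$, let the three variables be independent, with

- $p(X_1=i)=w_i/W$,
- $X_2$ uniform,
- $Y$ distributed as $\varphi$ of a uniform element of $\mathbb Z_m$, so that $p(Y=1)=1/m$.

Then $p$ has full support, and $\Delta_{p_{1,2,12}}$ consists of the pairwise independent triples with these three laws. We claim that *an equal split exists if and only if $Y$ is a function of $(X_1,X_2)$ under some $r\in\Delta_{p_{1,2,12}}$.*

**From a function to a split.** Suppose $Y=g(X_1,X_2)$ under $r$. Put item $i$ in bin $j$ whenever $g(i,j)=1$. Pairwise independence gives, for all $i$ and $j$,

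$$\frac1m=r(Y=1\mid X_1=i)=\frac{\#\{j':g(i,j')=1\}}{m},$$

$$\frac1m=r(Y=1\mid X_2=j)=\sum_{i':\,g(i',j)=1}\frac{w_{i'}}{W}.$$

So every item lies in exactly one bin, and every bin has weight $W/m$.

**From a split to a function.** Let $b(i)\in\mathbb Z_m$ be the bin of item $i$. Draw $(X_1,X_2)$ from $p$ and set

$$Y=\varphi\big(X_2-b(X_1)\big),$$

with subtraction in $\mathbb Z_m$. The difference is uniform given $X_1$, because $X_2$ is uniform and independent of $X_1$. It is also uniform given $X_2$, because $b(X_1)$ is uniform and independent of $X_2$. Hence $Y$ has the prescribed law and is independent of each modality. This proves the claim.

**Entropy.** Every feasible $r$ satisfies

$$H_r(X_1,X_2,Y)=H_p(X_1,X_2)+H_r(Y|X_1,X_2).$$

The last term is nonnegative, and it vanishes exactly when $Y$ is a function of $(X_1,X_2)$. The support of any minimizer therefore reveals whether an equal split exists. All input probabilities have the common denominator $m^2W$, so the hardness is strong. The decision problem is in NP, with $g$ as a certificate. ∎

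*Remark.* The claim never uses $n=3m$. Taking $m=k=2$ gives a reduction from Partition, with the label an XOR of $X_2$ and $b(X_1)$. Ordinary NP-hardness thus holds even when $|\mathcal X_2|=|\mathcal Y|=2$.

### A.2 Information decomposition and two bounds (Theorems 1 and 4)

Let $J=\min_{q\in\Delta_{p_{1,2}}}I_q(X_1,X_2;Y)$. Each $I_q(X_i;Y)$ is constant on $\Delta_{p_{1,2}}$, so the chain rule turns Definition 1 into

$$R=I_p(X_1;Y)+I_p(X_2;Y)-J,\qquad S=I_p(X_1,X_2;Y)-J,$$

$$U_1=J-I_p(X_2;Y),\qquad U_2=J-I_p(X_1;Y).$$

Adding and subtracting these equations gives

$$S=R-I_p(X_1;X_2)+I_p(X_1;X_2|Y),\tag{1}$$

$$S=H_p(X_1,X_2)+H_p(Y)-H_p(X_1,X_2,Y)-R-U_1-U_2,\tag{2}$$

$$S+U_1=I_p(X_1;Y|X_2),\qquad S+U_2=I_p(X_2;Y|X_1).\tag{3}$$

Theorem 1 follows from (1) because $p\in\Delta_{p_{1,2,12}}$. Theorem 4 follows from (2) because $p\in\Delta_{p_{12,y}}$. ∎

### A.3 Lower bound via uniqueness (Theorem 2)

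Write $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. Pinsker's inequality (Cover & Thomas, 2006, Lemma 11.6.1) states that $2\,\mathrm{TV}(\mu,\nu)^2\le(\ln2)\,\mathrm{KL}(\mu\|\nu)$. The idea of the proof is to let the two classifiers swap predictions.

*Proof.* Fix $(x_1,x_2)$ with $p(x_1,x_2)>0$. Let $\pi_i=p(\cdot|x_i)$ and $\pi=p(\cdot|x_1,x_2)$ be the posteriors of $Y$. Put

$$u=f_1^*(x_1),\qquad v=f_2^*(x_2),\qquad h(y)=\ell(v,y)-\ell(u,y)\in[-1,1].$$

Changing $f_1^*$ from $u$ to $v$ at the single point $x_1$ raises its risk by $p(x_1)\,\mathbb E_{\pi_1}h\ge0$. Assumption 1 gives $p(x_1)\,d(u,v)\le(p(x_1)\,\mathbb E_{\pi_1}h)^\gamma$. Since $p(x_1)\le1$, we get $d(u,v)^{1/\gamma}\le\mathbb E_{\pi_1}h$. Changing $f_2^*$ from $v$ to $u$ at $x_2$ likewise gives $d(u,v)^{1/\gamma}\le-\mathbb E_{\pi_2}h$. Averaging the two,

$$d(u,v)^{1/\gamma}\le\tfrac12\big(\mathbb E_{\pi_1}h-\mathbb E_{\pi_2}h\big)\le\mathrm{TV}(\pi_1,\pi_2).$$

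Now square, and apply the triangle inequality for $\mathrm{TV}$ and then Pinsker's inequality:

$$d(u,v)^{2/\gamma}\le2\,\mathrm{TV}(\pi,\pi_1)^2+2\,\mathrm{TV}(\pi,\pi_2)^2\le\mathrm{KL}(\pi\|\pi_1)+\mathrm{KL}(\pi\|\pi_2).$$

Take expectations over $(x_1,x_2)$. The left side is at least $\alpha^{2/\gamma}$ by Jensen's inequality. The right side is $I_p(X_2;Y|X_1)+I_p(X_1;Y|X_2)$, which equals $2S+U_1+U_2$ by (3). ∎

*Remark on symmetry.* If $d$ is not symmetric, the second swap and $\mathbb E_{\pi_1}h\ge0$ still give $d(u,v)^{1/\gamma}\le2\,\mathrm{TV}(\pi_1,\pi_2)$. The theorem then holds with $\frac18\alpha^{2/\gamma}$ in place of $\frac12\alpha^{2/\gamma}$.

*Remark on the exponent.* For $\gamma=1$, no $c>0$ depending only on $d$ and $|\mathcal Y|$ gives $c\alpha-\max(U_1,U_2)\le S$. To see this, take $Y\in\{0,1\}$, predictions in $[0,1]$, and the metric $d(u,v)=|u-v|/2$. Let $X_2$ be constant and $X_1$ a uniform bit. For small $\varepsilon>0$, set

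$$p(Y=1|X_1=0)=\tfrac12-\varepsilon,\qquad p(Y=1|X_1=1)=\tfrac12+3\varepsilon.$$

Let $\ell(0,y)=y$ and $\ell(\varepsilon,y)=1-y$, and let every other prediction have loss $1$. Then $f_1^*(x_1)=\varepsilon x_1$ and $f_2^*=\varepsilon$.

At each input, the wrong choice in $\{0,\varepsilon\}$ raises the conditional risk by at least $2\varepsilon$, and any other prediction raises it by at least $1/2$. So Assumption 1 holds with $\gamma=1$. Its multimodal analogue also holds, since $X_2$ is constant. Yet $\alpha=\varepsilon/4$, while (3) gives $S+\max(U_1,U_2)=I_p(X_1;Y)=O(\varepsilon^2)$.
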